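# Shorter Proofs for Local SGD on Identical and Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khaled, Mishchenko and Richtárik proved that Local SGD converges on smooth convex problems with arbitrarily heterogeneous data, with noise measured only at the optimum. We prove their theorem with one expansion of a square, one Cauchy–Schwarz estimate and a telescoping sum. The proof keeps a term that the usual argument discards, and this term cancels the drift between the nodes. No recursion for the drift has to be solved, and no gradient has to be bounded by the suboptimality. The same lemma gives their four theorems for identical data in a single further argument. All five results hold with larger stepsizes and with constants that are no worse.

## 1 Introduction

Local SGD saves communication by letting each of $M$ nodes take several stochastic gradient steps before the models are averaged. It is applied to the problem

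$$
\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big\},\tag{1}
$$

where node $m$ has unbiased estimates of $\nabla f_m$. The data are *identical* if every $f_m$ equals $f$, and *heterogeneous* if no relation between the $f_m$ is assumed.

> **Algorithm 1 (Local SGD).** Fix a stepsize $\gamma>0$, a common starting point $x_0^m=x_0$, and synchronization times $0=t_0<t_1<\cdots$ whose gaps are at most an integer $H\ge1$.
>
> At step $t=0,1,\dots$, each node $m$ draws a fresh independent sample $z_t^m\sim\mathcal D_m$, uses it to compute an unbiased estimate $g_t^m$ of $\nabla f_m(x_t^m)$, and sets
> $$
> x_{t+1}^m=\begin{cases}\frac1M\sum_{j=1}^M(x_t^j-\gamma g_t^j)&\text{if $t+1$ is a synchronization time,}\\ x_t^m-\gamma g_t^m&\text{otherwise.}\end{cases}
> $$

Khaled, Mishchenko and Richtárik (2020), henceforth KMR, showed that this method converges on smooth convex problems without bounded gradients or bounded dissimilarity. We take this result, their Theorem 5, as the main theorem of their paper. We also cover their Theorems 1–4, which concern identical data.

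The difficulty is the *drift*, the mean squared distance from the local iterates to their average. The drift is bounded by past gradients. The usual proof then bounds these gradients by the suboptimality of the average iterate. Since they were evaluated at the local iterates, this brings the drift back, and the resulting implicit inequality must be solved.

This loop can be avoided. The descent inequality already contains a negative multiple of $\|\nabla f_m(x_t^m,z)-\nabla f_m(x_*,z)\|^2$, where $x_*$ is a minimizer. Apart from the noise at $x_*$, the drift is made of exactly these gradient differences, so the two can be cancelled directly.

## 2 Related Work

The closest work in technique is the analysis of Random Reshuffling by Mishchenko, Khaled and Richtárik (2020), and we borrow two ideas from it. For convex losses, they keep the favourable Bregman divergence in the three-point identity of Chen and Teboulle (1993), and use it to pay for the movement within an epoch. For strongly convex losses, they shift the optimum by partial sums of the gradients at the optimum. Our contribution is to show that the first idea removes the drift recursion for Local SGD on heterogeneous data, and that a version of the second removes it on identical data.

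### 2.1 Local SGD with Identical Data

Stich (2019) follows the average iterate and treats the drift as a perturbation. KMR, Woodworth et al. (2020a) and Khaled et al. (2025) use this plan without bounded gradients, and prove a separate recursion for the drift. KMR use three lemmas for uniformly bounded variance and seven more for variance at the optimum. In the latter case their stepsize is $O(1/(LH))$ for $L$-smooth losses.

Qin, Etesami and Uribe (2022) allow the stepsize $1/(2L)$ by tracking the progress of the individual nodes, but assume that there is no noise at the optimum. We also track the nodes individually, after replacing each node's noise by the average noise. This preserves the factor $1/M$ in the variance.

### 2.2 Local SGD with Heterogeneous Data

Table 1 lists the main earlier arguments. The proof of KMR uses four lemmas, their Lemmas 11–14. Koloskova et al. (2020) sharpen the rate by separating sampling noise from heterogeneity, and Gorbunov, Hanzely and Richtárik (2021) recover that rate in a general framework. All three go through the loop described above.

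**Table 1.** Analyses of Local SGD for heterogeneous convex objectives.

| Noise and dissimilarity bounded only at $x_*$ | Treatment of the drift | Reference |
|:-:|---|---|
| ✓ | implicit inequality involving the suboptimality | KMR; Gorbunov et al. (2021) |
| ✓ | recursion involving the suboptimality | Koloskova et al. (2020) |
| ✗ | recursion involving the suboptimality | Karimireddy et al. (2020) |
| ✗ | recursion using uniform bounds | Woodworth et al. (2020b); Wang et al. (2021) |
| ✓ | Cauchy–Schwarz only | this work |

The two-lemma exposition of Wang et al. (2021) is the simplest earlier treatment we know. It assumes uniformly bounded variance and dissimilarity, so it does not give the theorem of KMR. More recently, Patel et al. (2026) obtained better rates under second-order similarity, again through a self-bounding recursion. We do not address that setting.

## 3 Settings and Contributions

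We work under the assumptions of KMR. Write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. A differentiable function $h$ is $\mu$-strongly convex and $L$-smooth if $\frac\mu2\|y-x\|^2\le D_h(y,x)\le\frac L2\|y-x\|^2$ for all $x,y$.

**Assumption 1.** Problem (1) has a minimizer $x_*$. Every $f_m$ is $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed.

Each result also uses one of the following two models of the noise. The first is used only for identical data.

**Assumption 2.** Given the past, each $g_t^m$ has variance at most $\sigma^2$.

**Assumption 3.** We have $f_m(x)=\mathbb E_{z\sim\mathcal D_m}f_m(x,z)$ and $g_t^m=\nabla f_m(x_t^m,z_t^m)$. Almost every $f_m(\cdot,z)$ is $L$-smooth and $\mu$-strongly convex.

Under Assumption 3, KMR measure the noise by

$$
\sigma_{\rm dif}^2=\frac1M\sum_{m=1}^M\mathbb E_{z\sim\mathcal D_m}\|\nabla f_m(x_*,z)\|^2,
$$

which is written $\sigma_{\rm opt}^2$ when the data are identical. We take it to be finite, since otherwise their bounds are vacuous. It splits as $\sigma_{\rm dif}^2=\sigma_*^2+\zeta_*^2$, where

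$$
\sigma_*^2=\frac1M\sum_{m=1}^M\mathbb E_{z\sim\mathcal D_m}\|\nabla f_m(x_*,z)-\nabla f_m(x_*)\|^2,\qquad
\zeta_*^2=\frac1M\sum_{m=1}^M\|\nabla f_m(x_*)\|^2 .
$$

**Contributions.**

1. We give a three-step proof of the heterogeneous theorem of KMR. The only result it imports is a textbook inequality for smooth convex functions.
2. With no extra work, that proof gives the sharper rate of Koloskova et al. (2020), with constants $\frac12,1,1$.
3. We derive all four identical-data theorems of KMR from one recursion, with a stepsize condition that does not depend on $H$.

## 4 Convergence Theory

Let

$$
\hat x_t=\frac1M\sum_{m=1}^Mx_t^m,\qquad r_t=\hat x_t-x_*,\qquad \bar x_T=\frac1T\sum_{t=0}^{T-1}\hat x_t .
$$

The results hold for every $M\ge1$ and every $T\ge1$, whether or not $T$ is a synchronization time. The proofs follow the references. The main theorem needs only Sections 5 and 7.

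### 4.1 Identical Data

**Theorem 1.** Let the data be identical and let Assumption 1 hold, together with Assumption 2 or 3. Put $(c,s)=(1,\sigma)$ in the first case and $(c,s)=(2,\sigma_{\rm opt})$ in the second. Let $0<\gamma\le\frac1{cL}$ and

$$
B=\frac{c\gamma s^2}{M}+\gamma^2L(H-1)s^2 .
$$

Then

$$
\mathbb E[f(\bar x_T)-f(x_*)]\le\frac{\|r_0\|^2}{2\gamma T}+B,\tag{2}
$$

and the same bound holds with $\frac1T\sum_{t=1}^T\hat x_t$ in place of $\bar x_T$. If $\mu>0$, then also

$$
\mathbb E\|r_T\|^2\le(1-\gamma\mu)^T\|r_0\|^2+\frac B\mu .\tag{3}
$$

**Recovering Theorems 1–4 of KMR.** Each of these theorems has the same three terms as (2) or (3). Table 2 compares the stepsize limits and the numerical coefficients of those terms, in order.

**Table 2.** Theorem 1 compared with the identical-data theorems of KMR.

| KMR theorem | Assumption | Bound | Their stepsize limit | Their coefficients | Our limit | Our coefficients |
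|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | 2 | (3) | $\frac1{4L}$ | $1,1,2$ | $\frac1L$ | $1,1,1$ |
| 2 | 2 | (2) | $\frac1{4L}$ | $2,2,4$ | $\frac1L$ | $\frac12,1,1$ |
| 3 | 3 | (3) | $\min\{\frac1{4L(1+2/M)},\frac1{\mu+8L(H-1)}\}$ | $1,2,4$ | $\frac1{2L}$ | $1,2,1$ |
| 4 | 3 | (2) | $\frac1{10LH}$ | $10,20,40$ | $\frac1{2L}$ | $\frac12,2,1$ |

### 4.2 Heterogeneous Data

**Theorem 2 (main theorem).** Let Assumptions 1 and 3 hold and let $0<\gamma\le\frac1{2LH}$. Then

$$
\mathbb E[f(\bar x_T)-f(x_*)]\le\frac{\|r_0\|^2}{2\gamma T}+\frac{\gamma\sigma_*^2}{M}+\gamma^2L\big((H-1)\sigma_*^2+(H-1)^2\zeta_*^2\big).\tag{4}
$$

**Corollary 1 (Theorem 5 of KMR).** Let Assumptions 1 and 3 hold and let $0<\gamma\le\min\{\frac1{4L},\frac1{8L(H-1)}\}$. Then

$$
\mathbb E[f(\bar x_T)-f(x_*)]\le\frac{4\|r_0\|^2}{\gamma T}+\frac{20\gamma\sigma_{\rm dif}^2}{M}+16\gamma^2L(H-1)^2\sigma_{\rm dif}^2 .
$$

The constants $4,20,16$ can be replaced by $\frac12,1,1$.

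**Choice of $H$.** If $H\le\sqrt{T/M}$, Theorem 2 allows $\gamma=\frac{\sqrt M}{2L\sqrt T}$ and bounds the error by

$$
\frac{L\|r_0\|^2}{\sqrt{MT}}+\frac{\sigma_{\rm dif}^2}{2L\sqrt{MT}}+\frac{\sigma_{\rm dif}^2M(H-1)^2}{4LT}.
$$

As in KMR, the rate is therefore $O(1/\sqrt{MT})$ when $H-1\le T^{1/4}M^{-3/4}$.

**Recovering Minibatch SGD.** For $H=1$ the last term of (4) vanishes, and the bound does not depend on the heterogeneity $\zeta_*$.

# Supplementary Material

## 5 Basic Facts and Notation

Let $\tau(t)$ be the last synchronization time not exceeding $t$, so that $t-\tau(t)\le H-1$. Split each stochastic gradient as

$$
g_t^m=u_t^m+\xi_t^m,\qquad
\xi_t^m=\begin{cases}g_t^m-\nabla f(x_t^m)&\text{under Assumption 2,}\\ \nabla f_m(x_*,z_t^m)&\text{under Assumption 3.}\end{cases}
$$

We write $g_t$ and $\xi_t$ for the averages over $m$, and set

$$
U_t=\frac1M\sum_m\mathbb E\|u_t^m\|^2,\qquad V_t=\frac1M\sum_m\mathbb E\|x_t^m-\hat x_t\|^2,\qquad F_t=\mathbb E[f(\hat x_t)-f(x_*)].
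$$

Since $\|u_t^m\|\le L\|x_t^m-x_*\|$ and $\xi_t^m$ is square integrable, induction shows that all iterates are square integrable. Hence every expectation below is finite.

For vectors $a_1,\dots,a_n$ with mean $\bar a$, we use the elementary bounds

$$
\Big\|\sum_ia_i\Big\|^2\le n\sum_i\|a_i\|^2,\qquad\sum_i\|a_i-\bar a\|^2\le\sum_i\|a_i\|^2.\tag{5}
$$

**Proposition 1** (Nesterov, 2004, Theorem 2.1.5). If $h$ is convex and $L$-smooth on $\mathbb R^d$, then $D_h(y,x)\ge\frac1{2L}\|\nabla h(x)-\nabla h(y)\|^2$ for all $x,y$.

**Lemma 1.** In the setting of either theorem, let $y$ be a square integrable random vector determined by the samples drawn before step $t$. Then

$$
\mathbb E\langle g_t^m,y-x_*\rangle\ge\mathbb E\Big[f_m(y)-f_m(x_*)+\frac1{2L}\|u_t^m\|^2-\frac L2\|y-x_t^m\|^2\Big].
$$

*Proof.* For a convex $L$-smooth $h$, the definition of $D_h$, Proposition 1 and smoothness give

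$$
\begin{aligned}
\langle\nabla h(x),y-x_*\rangle&=h(y)-h(x_*)+D_h(x_*,x)-D_h(y,x)\\
&\ge h(y)-h(x_*)+\frac1{2L}\|\nabla h(x)-\nabla h(x_*)\|^2-\frac L2\|y-x\|^2 .
\end{aligned}
$$

Take $x=x_t^m$, with $h=f_m(\cdot,z_t^m)$ under Assumption 3 and $h=f$ under Assumption 2. In both cases $\nabla h(x)-\nabla h(x_*)=u_t^m$. Now take expectations, using that $z_t^m$ is independent of $(x_t^m,y)$. ∎

## 6 Proofs for Identical Data

### 6.1 Proof of Theorem 1

Given the past, the vectors $\xi_t^1,\dots,\xi_t^M$ are independent and have mean zero. Hence all the $\xi_t^m$ are pairwise orthogonal in expectation. Moreover $\frac1M\sum_m\mathbb E\|\xi_t^m\|^2\le s^2$, so $\mathbb E\|\xi_t\|^2\le s^2/M$ and

$$
\mathbb E\|u_t^m+\xi_t\|^2\le c\Big(\mathbb E\|u_t^m\|^2+\frac{s^2}M\Big).\tag{6}
$$

For $c=2$ this follows from (5). For $c=1$ the cross term vanishes, because $u_t^m=\nabla f(x_t^m)$ is determined by the past.

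The iterates satisfy $x_t^m=\hat x_{\tau(t)}-\gamma\sum_{k=\tau(t)}^{t-1}(u_k^m+\xi_k^m)$. Replace each node's noise by the average noise, and define

$$
y_t^m=\hat x_{\tau(t)}-\gamma\sum_{k=\tau(t)}^{t-1}(u_k^m+\xi_k).
$$

The $y_t^m$ have average $\hat x_t$. By the second bound in (5) and orthogonality,

$$
\frac1M\sum_m\mathbb E\|y_t^m-x_t^m\|^2\le\frac{\gamma^2}M\sum_m\mathbb E\Big\|\sum_{k=\tau(t)}^{t-1}\xi_k^m\Big\|^2\le\gamma^2(H-1)s^2.\tag{7}
$$

Put $\Phi_t=\frac1M\sum_m\mathbb E\|y_t^m-x_*\|^2$ and $G_t=\frac1M\sum_m\mathbb E[f(y_t^m)-f(x_*)]$. The vector $y_{t+1}^m$ equals $y_t^m-\gamma(u_t^m+\xi_t)$, or the average of these vectors over $m$ if $t+1$ is a synchronization time. Averaging does not increase the mean squared distance to $x_*$, so

$$
\Phi_{t+1}\le\frac1M\sum_m\mathbb E\|y_t^m-x_*-\gamma(u_t^m+\xi_t)\|^2 .
$$

Expand the square. In the cross term we may replace $u_t^m+\xi_t$ by $g_t^m$, since their difference has mean zero given the past. Lemma 1 with $y=y_t^m$, together with (6), (7) and $\gamma\le\frac1{cL}$, gives

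$$
\Phi_{t+1}\le\Phi_t-2\gamma G_t-\Big(\frac\gamma L-c\gamma^2\Big)U_t+\gamma B\le\Phi_t-2\gamma G_t+\gamma B.\tag{8}
$$

By Jensen's inequality, $G_t\ge F_t\ge0$. Summing (8) over $t=0,\dots,T$ and using $\Phi_0=\|r_0\|^2$, we get

$$
\frac1T\sum_{t=0}^TF_t\le\frac{\|r_0\|^2}{2\gamma T}+\frac{T+1}{2T}B\le\frac{\|r_0\|^2}{2\gamma T}+B .
$$

Dropping $F_T$ or $F_0$ and applying Jensen's inequality proves both forms of (2).

If $\mu>0$, strong convexity gives $2G_t\ge\mu\Phi_t$. Then (8) yields $\Phi_{t+1}\le(1-\gamma\mu)\Phi_t+\gamma B$, where $0\le1-\gamma\mu<1$. Iterating and using $\mathbb E\|r_T\|^2\le\Phi_T$ proves (3). ∎

## 7 Proofs for Heterogeneous Data

### 7.1 Proof of Theorem 2

The $\xi_t^m=\nabla f_m(x_*,z_t^m)$ are independent, and their means $\nabla f_m(x_*)$ average to zero over $m$. Since variances add and $t-\tau(t)\le H-1$,

$$
\mathbb E\|\xi_t\|^2=\frac{\sigma_*^2}M,\qquad
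\frac1M\sum_m\mathbb E\Big\|\sum_{k=\tau(t)}^{t-1}\xi_k^m\Big\|^2\le S:=(H-1)\sigma_*^2+(H-1)^2\zeta_*^2 .\tag{9}
$$

**Step 1: descent.** At every step $r_{t+1}=r_t-\gamma g_t$, and $\mathbb E\|g_t\|^2\le2U_t+2\sigma_*^2/M$ by (5) and (9). Expand $\|r_t-\gamma g_t\|^2$ and apply Lemma 1 with $y=\hat x_t$, averaged over $m$:

$$
\mathbb E\|r_{t+1}\|^2\le\mathbb E\|r_t\|^2-2\gamma F_t-\frac\gamma L(1-2\gamma L)U_t+\gamma LV_t+\frac{2\gamma^2\sigma_*^2}M .\tag{10}
$$

**Step 2: drift.** The nodes agree at time $\tau(t)$, so $x_t^m-\hat x_t=-\gamma\sum_{k=\tau(t)}^{t-1}(g_k^m-g_k)$. By (5) and (9),

$$
V_t\le\frac{\gamma^2}M\sum_m\mathbb E\Big\|\sum_{k=\tau(t)}^{t-1}u_k^m+\sum_{k=\tau(t)}^{t-1}\xi_k^m\Big\|^2\le2\gamma^2(H-1)\sum_{k=\tau(t)}^{t-1}U_k+2\gamma^2S .\tag{11}
$$

**Step 3: summation.** Insert (11) into (10) and sum over $t=0,\dots,T-1$. A given $U_k$ occurs in (11) only if $k<t\le k+H-1$, hence at most $H-1$ times. Therefore

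$$
2\gamma\sum_{t=0}^{T-1}F_t\le\|r_0\|^2-\frac\gamma L\Big[1-2\gamma L-2\gamma^2L^2(H-1)^2\Big]\sum_{t=0}^{T-1}U_t+2\gamma T\Big(\frac{\gamma\sigma_*^2}M+\gamma^2LS\Big).
$$

Since $\gamma L(H-1)\le1$, the square bracket is at least $1-2\gamma LH\ge0$. Drop that term, divide by $2\gamma T$ and apply Jensen's inequality to obtain (4). ∎

### 7.2 Proof of Corollary 1

The hypothesis gives $\gamma LH=\gamma L+\gamma L(H-1)\le\frac14+\frac18<\frac12$, so Theorem 2 applies. Since $H$ is an integer, $H-1\le(H-1)^2$, and so $S\le(H-1)^2\sigma_{\rm dif}^2$. Together with $\sigma_*^2\le\sigma_{\rm dif}^2$, this turns (4) into the stated bound with constants $\frac12,1,1$. ∎

## 8 Discussion of the Statements in KMR

The comparison with KMR relies on three points of notation.

- **Synchronization times.** Their pseudocode averages during step $t_p$, whereas their proofs take the iterates to agree at time $t_p$, starting from $t_0=0$. Algorithm 1 follows their proofs.
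- **Stepsize.** The minimum in their Theorem 5 is printed without a comma between its two entries. Corollary 1 restores it, and the second entry is $+\infty$ when $H=1$.
- **Averages.** Their Theorems 2 and 4 average the iterates over $t=1,\dots,T$, and their Theorem 5 over $t=0,\dots,T-1$. Each is proved above for the average in its statement.
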